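# A Short Proof of the Regret Bound for Decentralized Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized asynchronous multi-player bandit, $M$ players share $K$ arms, arrive and depart at arbitrary times, and have neither a common clock nor a communication channel. Fan, Zhao, Li and Wang (2025) gave a regret bound of $\mathcal O(\sqrt{T\log T}+\log T/\Delta^2)$ for this problem. Their algorithm, ACE, tracks which arms are occupied, and much of their analysis controls the errors in that tracking. We give a short proof of the same guarantee by replacing ACE with a rule that does no tracking. A player samples from a widening set of her highest-ranked arms until a pull succeeds, holds that arm for a while, and starts again. With at most $m$ players present at once, the regret is at most $48KM\ln T/\Delta^2+8m^{3/2}M\sqrt{T\ln T}$. This is below the original bound term by term, and the requirement $m\le K/2$ is relaxed to $m<K$. The only concentration result used is Hoeffding's inequality.

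## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms with unknown mean rewards and competes with the best arm (Auer et al., 2002). In the multi-player version, several learners choose at once, and those who choose the same arm collide and earn nothing. The standard example is a group of radios sharing a set of channels. The players must find the good arms and also divide them among themselves.

A central controller can prevent collisions directly (Anantharam et al., 1987). Decentralized players who start together can imitate a controller, because a common clock lets them send messages through deliberate collisions (Boursier and Perchet, 2019).

The problem is harder when players come and go. Earlier square-root regret bounds used a common clock (Rosenski et al., 2016) or the ability to inspect an arm before pulling it (Hanawal and Darak, 2018). Both also used a known lower bound on the reward gap. Fan et al. (2025) removed these requirements. Their main theorem states that, when at most $m\le K/2$ players are present at once, ACE has regret

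$$
R(T)\le \frac{576\,e\,mKM\ln T}{\Delta^2}+96\,m^{3/2}M\sqrt{T\ln T}+7704\,m^2KM\ln T+(4emKM)^2, \tag{1}
$$

where $\Delta$ is the smallest gap among the best $m+1$ arms. Their proof uses four failure events and twelve lemmas, apart from standard inequalities. We know of no other proof of such a bound in this model. Appendix A discusses further related work.

### 1.1 Our Contribution

Two difficulties account for much of the original analysis.

1. **Recognizing an occupied arm.** An exploiting player in ACE sometimes leaves her arm to probe others. ACE therefore decides occupancy by two sliding-window tests, whose correctness depends on the other players' sampling probabilities.
2. **Following the effects of a departure.** A player who notices a vacancy may release her own arm, which creates another vacancy. The resulting changes in everyone's beliefs must be counted.

We avoid both with a rule that we call **Widen and Hold**. An exploiting player never probes, so one successful pull proves that an arm is free. An exploring player draws uniformly from her $i$ highest-ranked arms, for $i=1,2,\dots$. Once $i$ reaches the number of players present, the others cannot block all $i$ arms, *whatever they do*. This removes the first difficulty.

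Each exploitation phase ends after a prescribed number of successful pulls, so nobody has to detect a departure. A departure removes at most one arm from the optimal set, and we pay for essentially one exploitation phase on that arm. This removes the second difficulty.

Our theorem attains (1) in the same model, with the same inputs $T,K,m$, for all parameter values. Changing the algorithm is part of the simplification: we prove that the guarantee (1) is achievable, and we make no claim about the regret of ACE itself.

The components of the rule have precedents.

- Anandkumar et al. (2011) randomize over the top-ranked arms and enlarge that set after too many collisions.
- Settling on the first collision-free arm is the Musical Chairs rule of Rosenski et al. (2016). Besson and Kaufmann (2018) combine it with upper confidence bounds.
- Hanawal and Darak (2018) hold an arm for a fixed time and then search again from the top.
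- Playing an arm in growing blocks appears in Agrawal et al. (1988) and in UCB2 (Auer et al., 2002).

Our contribution is their combination and the short analysis under arbitrary arrivals and departures.

## 2 Preliminaries

We use the model of Fan et al. (2025). There are $T$ steps, $K$ arms and $M$ players. Player $j$ is active during an arbitrary fixed interval $[T^j_{\rm start},T^j_{\rm end}]$, and $m_t$ is the number of players active at step $t$. A player knows neither her interval nor the global time.

At step $t$, each active player $j$ pulls an arm $\pi^j(t)$, using only her own observations and private randomness. We call the pull **clean** if no other player pulls that arm at that step. The player observes whether her pull is clean. She also observes her reward $r^j(t)$, which is $X_{\pi^j(t)}(t)$ for a clean pull and $0$ otherwise.

The variables $X_k(t)$ are independent, with a fixed distribution of mean $\mu_k$ for each arm $k$. As in the original analysis, they take values in $[0,1]$. For the analysis, we label the arms so that $\mu_1>\dots>\mu_K$. The regret is

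$$
R(T):=\sum_{t=1}^T\sum_{k\le m_t}\mu_k-\mathbb E\Big[\sum_{t=1}^T\ \sum_{j\text{ active at }t}r^j(t)\Big].
$$

**Assumption 1.** The players know an integer $m$ with $1\le m<K$ such that $m_t\le m$ for all $t$.

This is weaker than the original assumption $m\le K/2$. Put $\Delta:=\min_{k\le m}(\mu_k-\mu_{k+1})$, which the players do not know. These $m$ gaps sum to at most $1$, so $m\Delta\le1$. We assume $T\ge2$, since for $T=1$ every algorithm has regret at most $m$ and satisfies (1).

## 3 Algorithm

Each player alternates between an exploration phase, in which she finds a free arm, and an exploitation phase, in which she holds it.

**Algorithm 1: Widen and Hold (for one player)**

```
Input: T, K, m.   Set λ = ⌈2 ln T⌉ and S = m²λ.
1  n_k ← 0 and U_k ← +∞ for every arm k
2  repeat until the player departs:
3      for stage i = 1, 2, ...:                        ▷ exploration
4          repeat mλ times:
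5              pull an arm k drawn uniformly from Top_i
6              if the pull is clean, go to Line 7
7      n_k ← n_k + 1                                   ▷ exploitation
8      pull k until n_k·S further pulls are clean; record their rewards
9      U_k ← (mean of all recorded rewards of k) + 1/(m·n_k)
```

### 3.1 Notations

Throughout, $\lambda:=\lceil2\ln T\rceil$ and $S:=m^2\lambda$. Since $T\ge2$, we have $2\le\lambda\le3\ln T$.

The set $\mathrm{Top}_i$ consists of the $\min\{i,K\}$ arms with the largest indices $U_k$, with ties broken by any fixed rule. We call one exploitation phase a **lease**. Its **number** is the value of $n_k$ after Line 7. Indices and counters are private to each player.

### 3.2 Exploration Phase

Every exploration phase starts at stage 1 and ends at its first clean pull. A stage **fails** if all of its $m\lambda$ pulls collide.

**Remark 1.** Suppose that a player is in stage $i\le m$ at a step $t$ with $m_t\le i$. The other players pull at most $i-1$ arms, so they miss some arm of her $\mathrm{Top}_i$. Given the past and their current choices, her pull is therefore clean with probability at least $1/i\ge1/m$.

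### 3.3 Exploitation Phase

A lease with number $n$ lasts for $nS$ clean pulls, unless the player departs first. Collisions do not interrupt it.

**Remark 2.** Two leases on the same arm never overlap in time. Indeed, a player pulls her arm at every step from the clean pull that wins the lease until the lease ends. If two leases won at steps $t\le t'$ overlapped, both players would pull the arm at $t'$. The winning pull at $t'$ would then not be clean.

## 4 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, for every schedule of arrivals and departures, Algorithm 1 satisfies*

$$
R(T)\le\frac{48\,KM\ln T}{\Delta^2}+8\,m^{3/2}M\sqrt{T\ln T}.
$$

*In particular, it satisfies (1).*

We reduce the theorem to three lemmas, which are proved in Appendix B.

*Proof.* Put

$$
x:=\frac1{m\Delta}\ge1,\qquad \theta:=x^2S=\frac{\lambda}{\Delta^2}.
$$

Call a lease **early** if its number is at most $3x$, and **late** otherwise. Define two failure events.

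- $\mathcal E_0$: at some execution of Line 9, the empirical mean differs from $\mu_k$ by more than $1/(mn_k)$.
- $\mathcal E_1$: some stage $i\le m$ of some player fails, although $m_t\le i$ at all of its steps.

Call a pull at step $t$ **wasted** unless it is a clean pull of an arm $k\le m_t$. Let $W\le mT$ be the total number of wasted pulls. If $w$ pulls are wasted at step $t$, then all but $w$ of the best $m_t$ arms are pulled cleanly. All means lie in $[0,1]$, so $R(T)\le\mathbb E[W]$. This reduction is also the first step in Fan et al. (2025).

We count three kinds of pulls, over all players:

- $\mathsf A$ is the number of exploration pulls.
- $\mathsf B$ is the number of clean pulls in early leases.
- $\mathsf C$ is the number of clean but wasted pulls in late leases.

By Remark 2, a lease pull can collide only with exploration pulls, and each exploration pull collides with at most one lease pull. At most $\mathsf A$ lease pulls therefore collide, and

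$$
W\le2\mathsf A+\mathsf B+\mathsf C. \tag{2}
$$

The failure events are rare, by Hoeffding's inequality and Remark 1.

**Lemma 1.** $\Pr[\mathcal E_0\cup\mathcal E_1]\le3KM/T$.

Early leases are short. Exploration phases are also short, and there are few of them because leases grow.

**Lemma 2.** *Outside $\mathcal E_0\cup\mathcal E_1$, we have $\mathsf A\le4KM\theta+M\sqrt{2mST}$ and $\mathsf B\le6KM\theta$.*

A late lease uses an arm that was optimal shortly before the lease began. Only a departure can make that arm suboptimal.

**Lemma 3.** *Outside $\mathcal E_0\cup\mathcal E_1$, we have $\mathsf C\le M(S+\sqrt{2ST})$.*

We apply (2) outside the failure events and $W\le mT$ on them. This gives

$$
R(T)\le14KM\theta+3M\sqrt{2mST}+MS+3mKM.
$$

Since $2m\le S\le\theta$ and $K\ge2$, the last two terms sum to at most $2KM\theta$. Hence

$$
R(T)\le\frac{16KM\lambda}{\Delta^2}+3m^{3/2}M\sqrt{2\lambda T}.
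$$

The theorem follows from $\lambda\le3\ln T$ and $3\sqrt6<8$. ∎

## 5 Limitations and Future Work

Our argument does not analyze ACE, and we have not compared the two algorithms experimentally. Like ACE, Algorithm 1 needs the horizon and collision feedback, and its players share no reward information.

We charge one unit for every wasted pull, even when the arm is nearly optimal. It would be interesting to know whether a finer accounting, perhaps with other lease lengths, can replace $1/\Delta^2$ by $1/\Delta$. We do not claim that the dependence on $m$ or $M$ is optimal.

## A Related Work

For a fixed population, the closest precursor of our exploration phase is the policy $\rho^{\rm EST}$ of Anandkumar et al. (2011). It raises an estimate of the number of players as collisions accumulate. Our stage number plays the same role, but it returns to 1 after each lease, so it can follow a shrinking population. MCTopM (Besson and Kaufmann, 2018) assumes that the number of players is known. Both policies observe an arm's reward sample even during a collision.

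Changing populations were considered by Avner and Mannor (2014) and in the works listed in Table 1. The closest precursor of our leases is Dynamic Trekking with Sensing (Hanawal and Darak, 2018), whose players periodically recheck the better arms.

| Work | Common clock | Departures | Main additional requirement | Growth in $T$ |
|---|---|---|---|---|
| Rosenski et al. (2016) | Yes | Yes | Known gap bound | $\tilde{\mathcal O}(\sqrt T)$ |
| Hanawal and Darak (2018), with sensing | No | Yes | Known gap bound, inspection before pulling | $\tilde{\mathcal O}(\sqrt T)$ |
| Boursier and Perchet (2019), dynamic model | No | No | Common final step | $\mathcal O(\log T)$ |
| Fan et al. (2025) | No | Yes | $m\le K/2$ | $\mathcal O(\sqrt{T\log T})$ |
| Theorem 1 | No | Yes | $m<K$ | $\mathcal O(\sqrt{T\log T})$ |

*Table 1. Regret for changing populations, with the means and the numbers of arms and players held fixed.*

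Other forms of asynchrony include random activation (Richard et al., 2024) and dynamic matching markets (Gao et al., 2026). Boursier and Perchet (2024) survey the area.

## B Proof of Theorem 1

It remains to prove Lemmas 1–3.

*Proof of Lemma 1.* Fix a player and an arm $k$. Whether she records $X_k(t)$ is determined by the past and the pulls at step $t$, which are independent of $X_k(t)$. Her recorded rewards can thus be realized as an initial segment of an i.i.d. sequence with mean $\mu_k$. At the end of lease number $n$, she averages the first $Sn(n+1)/2\ge Sn^2/2$ terms. By Hoeffding's inequality (Lemma 5), this average deviates by more than $1/(mn)$ with probability at most

$$
2\exp\Big(-2\cdot\frac{Sn^2}{2}\cdot\frac1{m^2n^2}\Big)=2e^{-\lambda}\le\frac2{T^2}.
$$

A union bound over players, arms and $n\le T$ gives $\Pr[\mathcal E_0]\le2KM/T$.

Next, fix a player and a step, and condition on the history before that step. Suppose that she starts a stage $i\le m$ there, and that $m_t\le i$ for the $m\lambda$ steps from then on. By Remark 1, applied step by step, the stage fails with probability at most $(1-1/m)^{m\lambda}\le e^{-\lambda}\le T^{-2}$. A union bound over players and starting steps gives $\Pr[\mathcal E_1]\le M/T$. ∎

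The rest of the argument is deterministic and takes place outside $\mathcal E_0\cup\mathcal E_1$.

**Lemma 4.**

*(i) Every exploration phase has at most $S$ pulls.*

*(ii) If an exploration phase wins a late lease on arm $k$, then it contains a step $s$ with $m_s\ge k$.*

*Proof.* (i) Since $m_t\le m$ always and $\mathcal E_1$ does not occur, stage $m$ never fails. A phase therefore has at most $m$ stages, each with at most $m\lambda$ pulls.

(ii) Suppose that the lease is won in stage $i$. The phase contains a step $s$ with $m_s\ge i$. For $i=1$ this holds because the player is active. For $i>1$ it holds because stage $i-1$ failed and $\mathcal E_1$ does not occur. It now suffices to show that $k\le i$.

The lease has number $n>3x$, so the player has already completed $n-1>2x$ leases on $k$. Since $\mathcal E_0$ does not occur, her indices during the phase satisfy $U_\ell\ge\mu_\ell$ for all $\ell$, and

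$$
U_k\le\mu_k+\frac2{m(n-1)}<\mu_k+\Delta.
$$

If $k>i$, then every arm $\ell\le i$ has

$$
U_\ell\ge\mu_i\ge\mu_{i+1}+\Delta\ge\mu_k+\Delta>U_k.
$$

This contradicts $k\in\mathrm{Top}_i$. ∎

*Proof of Lemma 2.* The early leases of one player on one arm contain at most

$$
\sum_{n\le3x}nS\le\frac{3x(3x+1)}2\,S\le6\theta
$$

clean pulls. Hence $\mathsf B\le6KM\theta$.

To bound $\mathsf A$, fix a player. She has at most $3xK$ early leases. Let $c_k$ be the number of leases she completes on arm $k$. These take at least $Sc_k^2/2$ steps, so $\sum_kc_k^2\le2T/S$.

She starts at most $c_k+1$ leases on $k$, and the first is early, so at most $c_k$ are late. By Lemma 4(ii), late leases use only arms $k\le m$. By Cauchy–Schwarz, she therefore has at most

$$
\sum_{k\le m}c_k\le\sqrt{2mT/S}
$$

late leases. Each of her exploration phases, except possibly the last, wins a lease. By Lemma 4(i), she makes at most

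$$
S\big(1+3xK+\sqrt{2mT/S}\big)\le4K\theta+\sqrt{2mST}
$$

exploration pulls. Summing over the players bounds $\mathsf A$. ∎

*Proof of Lemma 3.* Call a pair $(u,k)$ a **drop** if $u<T$ and $m_u\ge k>m_{u+1}$. Each player departs at most once, so the number of drops is

$$
\sum_{u<T}\max\{m_u-m_{u+1},0\}\le M.
$$

Consider a pull counted by $\mathsf C$, made at step $t$ on an arm $k>m_t$. By Lemma 4(ii), the exploration phase that won its lease contains a step $s<t$ with $m_s\ge k$. Hence there is a drop $(u,k)$ with $s\le u<t$. Charge the pull to one such drop. By Lemma 4(i), its lease begins no later than step $s+S\le u+S$.

Now fix a drop $(u,k)$. At most $S$ of the pulls charged to it occur at steps $u+1,\dots,u+S$, because arm $k$ has at most one clean pull per step. Every later pull charged to it belongs to a lease on $k$ that is in progress at step $u+S$. By Remark 2, there is at most one such lease.

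Suppose that this lease has number $n$ and contains $y\le nS$ clean pulls. Counting these together with the holder's previous $n-1$ leases on $k$ gives

$$
T\ge y+\frac{Sn(n-1)}2\ge\frac{yn}2\ge\frac{y^2}{2S}.
$$

Thus $y\le\sqrt{2ST}$, and each drop is charged at most $S+\sqrt{2ST}$ pulls. ∎

**Discussion on unknown $m$.** Fan et al. (2025) also treat players who know only that $m\le K/2$. Our proof uses $\Delta$ only through the inequalities $m\Delta\le1$ and $\mu_i-\mu_{i+1}\ge\Delta$ for $i\le\max_tm_t$. It therefore applies with the input $\bar m=\lfloor K/2\rfloor$ in place of $m$, and with $\min\{\Delta,1/\bar m\}$ in place of $\Delta$. This gives the following bound, which is below their corresponding corollary term by term.

**Corollary 1.** *If $m\le K/2$ is unknown, Algorithm 1 with input $\lfloor K/2\rfloor$ satisfies*

$$
R(T)\le\frac{48KM\ln T}{\Delta^2}+3K^{3/2}M\sqrt{T\ln T}+12K^3M\ln T.
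$$

## C Technical Lemma

**Lemma 5 (Hoeffding, 1963).** *If $Y_1,\dots,Y_N$ are i.i.d. with values in $[0,1]$ and mean $\mu$, then for every $\delta>0$,*

$$
\Pr\Big[\Big|\frac1N\sum_{i=1}^NY_i-\mu\Big|\ge\delta\Big]\le2e^{-2N\delta^2}.
$$
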